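\documentclass[10pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,enumitem,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cB}{\mathcal B}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\newcommand{\cU}{\mathcal U}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\cI}{\mathcal I}
\newcommand{\sP}{\mathsf P}
\newcommand{\sI}{\mathsf I}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{o_{\mathbb P}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}

\title[Exact Dolbeault Hessian asymptotics]{Exact Dolbeault Hessian asymptotics on the K\"ahler landscapes of complex neural networks}
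\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Dolbeault Hessian, K\"ahler information metric, wide neural networks, strong asymptotic freeness}

\begin{document}

\begin{abstract}
Gracyk bounded the Dolbeault Hessian of a complex network of width $m$ by $\mathcal O(m^{-1/2})$ on a small geodesic ball, under several a priori hypotheses on its derivatives. We remove those hypotheses and replace the bound by an asymptotic equality. At any fixed depth, the largest spectral norm on a Euclidean ball of radius $r=o(\sqrt m)$ about initialization is $(1+o(1))\Lambda(r)/\sqrt m$, for a function $\Lambda$ that we determine from the activation. The same holds when each hidden matrix may move by $o(\sqrt m)$ in operator norm and the output vector by an arbitrary $r$. We transfer the result to geodesic balls of the regularized information metric, and show that $m^{-1/3}$ is the threshold for the ridge coefficient to guarantee compact balls of fixed radius. For real networks, we obtain the exact constant in the Hessian bound of Banerjee, Cisneros-Velarde, Zhu and Belkin over the same range.
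\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The expected negative log-likelihood of a complex-parameterized network is a K\"ahler potential wherever its mixed Hessian is positive. Gracyk \cite{G} builds an optimization theory on this metric. Its central estimate, \cite[Theorem 2]{G}, is
\begin{equation}\label{eq:old}
\sup_{\theta\in\cS}\|i\partial\overline\partial f\|_2=\mathcal O(1/\sqrt m),
\end{equation}
where $f$ is the output, $m$ the width and $\cS$ a geodesic ball about initialization. The estimate is conditional. It assumes a bound on third derivatives, a dimension-free comparison of nuclear and spectral norms, domination of the $(2,0)$ Hessian by the $(1,1)$ Hessian, and a parabolic inequality for the top eigenvalue. Its sharpness is supported there by experiments.

We compute the left side of \eqref{eq:old} to leading order without these hypotheses. For geodesic radius $R$ and ridge coefficient $\lambda$, the answer is
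\begin{equation}\label{eq:new}
\sup_{\theta\in\cS}\|i\partial\overline\partial f\|_2=(1+\op(1))\frac{\Lambda(R/\sqrt\lambda)}{\sqrt m},
\qquad
\Lambda(r)=\inf_{0<t<t_*}\max\Big\{\frac1{2\sqrt t},\ r\beta(t)\Big\}.
\end{equation}
The number $t_*$ and the function $\beta$ are defined in Section \ref{sec:limit} and do not involve the width.

The two entries of the maximum reflect two sources of curvature. One is the coupling between output weights and hidden weights, which is already present at initialization. The other appears when the output vector moves so as to concentrate the backpropagated signal on one neuron. No perturbation in the ball does asymptotically better than this. The difficulty is that the maximizing parameter depends on the random weights, so the random matrix estimates must hold for all perturbations at once.

\section{Related work}

\textbf{Connections to Hessian bounds for wide networks.} Liu, Zhu and Belkin \cite{LZB} proved a bound $\wt{\mathcal O}(r^{3L}/\sqrt m)$ on Euclidean balls for real networks of depth $L$ with a standard Gaussian output vector. Banerjee et al.\ \cite{B} use a unit output vector, as do \cite{G} and this paper. They obtain $\mathcal O((1+r)/\sqrt m)$ on layerwise operator norm balls, where $r$ is the radius for the output vector. This is the closest unconditional result. Uniform Hessian bounds on operator norm balls also appear in the recent work \cite{Z}, and trace moments of the Hessian are computed in \cite{JGH}. To our knowledge, the leading constant of the supremum over a ball had not been identified for deep networks, real or complex. The earlier bounds are nonasymptotic, whereas we fix the depth and let $m\to\infty$.

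\medskip
\textbf{Connections to random matrix theory.} Limiting spectral laws of network Jacobians are studied in \cite{PSG,P,Y}. Hayase and Karakida \cite{HK} give a free convolution recursion for the parameter Jacobian of a real network with orthogonal weights. It is the nearest relative of the system \eqref{eq:sys}. A limiting law does not detect isolated singular values, so it does not determine a norm.

Several of our tools are standard. We use Gaussian conditioning as in \cite{Y}, linearization with integration by parts as in \cite{HT}, the resolvent description of outliers as in \cite{BN}, and a union bound over sparse supports as in \cite{BDDW}. The one deep result that we import is the strong asymptotic freeness theorem of Fan, Sun and Wang \cite{FSW}, the real version of a theorem of Male \cite{M}.

\section{Neural network setup}\label{sec:net}

We use the architecture and initialization of \cite{G}. For $\theta=(W^{(1)},\dots,W^{(L)},v)\in\C^K$ and $z\in\C^d$, put
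\begin{equation}
\alpha^{(0)}=z,\quad x^{(l)}=\frac{W^{(l)}\alpha^{(l-1)}}{\sqrt m},\quad \alpha^{(l)}=\phi(x^{(l)})\in\C^m,\quad f(\theta;z)=\frac{\re(v^\dagger\alpha^{(L)})}{\sqrt m}.
\end{equation}
The activation $\phi:\C\to\C$ acts entrywise. It is $C^2$ in the real sense, has bounded first and second derivatives, and is not real-affine. Subscripts $x,\bar x$ on a function denote Wirtinger derivatives. The input satisfies $|z|^2=q_1m$ for a fixed $q_1>0$, and $d=\mathcal O(m)$. At the initialization $\theta_0$, the hidden weights are independent $\mathcal{CN}(0,1)$ variables and $v_0$ is an independent uniform unit vector.

We identify $i\partial\overline\partial f$ with the Hermitian form
\[
\cH(\theta)[\xi]=\partial_\zeta\partial_{\bar\zeta}f(\theta+\zeta\xi;z)\big|_{\zeta=0},\qquad \|\cH\|_2=\sup_{|\xi|=1}|\cH[\xi]|.
\]
Here $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ will be the operator norm. The layerwise ball of \cite{B} is
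\[
\cB(\rho,r)=\big\{\theta:\ \|W^{(l)}-W_0^{(l)}\|\le\rho\text{ for all }l,\ |v-v_0|\le r\big\}.
\]

\section{Geometric setup}

\subsection{The information metric and its balls}

Let $(z',y)$ follow the data distribution. The Gaussian likelihood with a ridge penalty gives the potential $\Phi=\frac12\E(f(\theta;z')-y)^2+\lambda|\theta|^2$, whose mixed Hessian is
\begin{equation}\label{eq:h}
h[\xi]=\lambda|\xi|^2+\E|\partial_\xi f|^2+\E\big[(f-y)\,\cH(\theta;z')[\xi]\big].
\end{equation}
Let $M$ be the open set on which $h\succ0$. For smooth $\phi$ it is a K\"ahler manifold, although we use only continuity of $h$. Curves have length $\int h[\dot\theta]^{1/2}$, and $\cS$ is the set of points of $M$ at distance at most $R$ from $\theta_0$. Both the flat norm $\|\cH\|_2$ and the intrinsic norm $\|\cH\|_h=\sup_{\xi\ne0}|\cH[\xi]|/h[\xi]$ occur in \cite{G}, and we treat both.

\subsection{The infinite-width landscape}\label{sec:limit}

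Define recursively
\[
X_l\sim\mathcal{CN}(0,q_l),\quad q_{l+1}=\E|\phi(X_l)|^2,\quad \chi_l=\E\big(|\phi_x|^2+|\phi_{\bar x}|^2\big)(X_l),\quad \kappa_l=(\chi_{l+1}\cdots\chi_L)^{1/2},
\]
with $\kappa_L=1$. These constants are positive. For $x,b\in\C$ and $g=\re(\bar b\phi)$, let
\[
D(x)=\begin{pmatrix}\phi_x&\phi_{\bar x}\\ \overline{\phi_{\bar x}}&\overline{\phi_x}\end{pmatrix},\qquad
B(x,b)=\begin{pmatrix}g_{x\bar x}&g_{\bar x\bar x}\\ g_{xx}&g_{x\bar x}\end{pmatrix},\qquad
P=\begin{pmatrix}1&0\\0&0\end{pmatrix}.
\]
Consider the following system for diagonal $2\times2$ matrices $\Sigma_l(t),T_l(t)$, $1\le l\le L$, where $\diag$ takes the diagonal part:
\begin{equation}\label{eq:sys}
\begin{aligned}
\Sigma_1&=q_1P,& \Sigma_{l+1}&=q_{l+1}P+\diag\E\big[(DF_lD^\dagger)(X_l)\big],& F_l(t,x)&=\sum_{n\ge0}\Sigma_l\big(D(x)^\dagger T_lD(x)\Sigma_l\big)^n,\\
T_L&=tP,& T_{l-1}&=\diag\E\big[(D^\dagger N_lD)(X_l)\big],& N_l(t,x)&=\sum_{n\ge0}T_l\big(D(x)\Sigma_lD(x)^\dagger T_l\big)^n.
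\end{aligned}
\end{equation}
By Lemma \ref{lem:Lambda} below, it has a unique power series solution with all $T_l(0)=0$. We always mean this solution.

The weights are correlated with the forward pass, and this contributes a finite-rank correction. Let $\wh\cV=\bigoplus_{l=1}^LL^2(\mathcal{CN}(0,q_l);\C^2)$. On it, $\wh D$ is multiplication by $D(x)$, and $\Sigma,T$ act as $\Sigma_l,T_l$ on layer $l$. For $w\in\C$, write $[w]$ for the diagonal matrix with entries $w,\bar w$. For $a\in\wh\cV$ and $l<L$, set
\[
c_l(a)=q_{l+1}^{-1}\,\E\big([\phi(X_l)]^\dagger a_l(X_l)\big),\qquad (\wh\Pi a)_l(x)=[\phi(x)]\,c_l(a),\qquad (\wh Za)_{l+1}(x)=[x]\,c_l(a),
\]
with $(\wh\Pi a)_L=0$ and $(\wh Za)_1=0$. Put $\wh\Delta=(I-\wh\Pi)\wh D(I-\wh Z\wh D)^{-1}$. The inverse is a finite sum, and $\wh\Delta-\wh D$ has finite rank.

\begin{definition}
Let $t_*$ be the supremum of the $t\ge0$ at which the series $\Sigma,T$ converge and $\|T(t)^{1/2}\wh\Delta\Sigma(t)^{1/2}\|<1$. Define $t_\circ$ in the same way with $\wh D$ in place of $\wh\Delta$. For $0\le t<t_*$, let
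\[
\beta(t)=\max_{l}\ \kappa_l\sup_{x\in\C,\,|b|=1}\big\|F_l(t,x)^{1/2}B(x,b)F_l(t,x)^{1/2}\big\|,
\]
and define $\Lambda$ by \eqref{eq:new}. In particular, $\Lambda(0)=1/(2\sqrt{t_*})$.
\end{definition}

For one hidden layer, $F_1=q_1P/(1-tq_1|\phi_x|^2)$ and the definition reduces to
\[
\Lambda(r)=\frac12\sup_{x\in\C}\Big(rq_1|\phi_{x\bar x}|+\sqrt{r^2q_1^2|\phi_{x\bar x}|^2+q_1|\phi_x|^2}\Big).
\]

\section{Regularization}

The last term of \eqref{eq:h} is indefinite, so a positive ridge coefficient does not by itself produce a metric. A geodesic ball of radius $R$ extends to Euclidean distance about $r=R/\sqrt\lambda$. On it, the residual is $\mathcal O(1+R)$ and the Hessian is $\mathcal O((1+r)/\sqrt m)$. The ridge term therefore dominates when
\begin{equation}\label{eq:reg}
0<\lambda=\mathcal O(1),\qquad (1+R)(1+R/\sqrt\lambda)=o(\lambda\sqrt m).
\end{equation}
Both $\lambda$ and $R$ may depend on $m$. For fixed $R>0$, the second condition says $\lambda m^{1/3}\to\infty$. Theorem \ref{thm:fail} shows that this exponent is optimal.

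\section{Theoretical results}

The following conventions are in force.
\begin{enumerate}[label=\Roman*.,nosep]
\item The network is that of Section \ref{sec:net}, with $L,\phi,q_1$ fixed and $m\to\infty$.
\item The data distribution is nonrandom and may depend on $m$. It satisfies $|z'|^2\le C_0m$ and $\E y^2\le C_0$ for a fixed $C_0\ge q_1$.
\item ``With high probability'' means with probability tending to one, and $\op(1)$ tends to zero in probability. Constants $c,C>0$ do not depend on $m$ or on the radii.
\end{enumerate}

\subsection{Second derivative results}

\begin{theorem}[exact Dolbeault asymptotics]\label{thm:main}
For any $0\le\rho_m=o(\sqrt m)$ and any sequence $r_m\ge0$,
\[
\sup_{\theta\in\cB(\rho_m,r_m)}\|\cH(\theta)\|_2=(1+\op(1))\frac{\Lambda(r_m)}{\sqrt m}.
\]
The same holds on the Euclidean ball of radius $r_m$ about $\theta_0$ whenever $r_m=o(\sqrt m)$.
\end{theorem}

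\textit{Sketch of proof.} A parameter in the ball changes only $o(m)$ neurons appreciably. We show, simultaneously for all sets of $o(m)$ neurons and all values placed on them, that the rest of the network acts on each of these neurons separately, through the matrix $F_l(t,x)$. The optimization then reduces to one neuron, whose backward signal in layer $l$ can reach $\kappa_lr$. The full proof is in Appendix \ref{app:main}.

\begin{theorem}[geodesic balls]\label{thm:geo}
Assume \eqref{eq:reg} and put $r_m=R/\sqrt\lambda$. With high probability, $\theta_0\in M$ and $\cS$ is compact. Moreover,
\[
\sup_{\cS}\|\cH\|_2=(1+\op(1))\frac{\Lambda(r_m)}{\sqrt m},\qquad
\sqrt{\frac{t_*}{t_\circ}}-\op(1)\le\frac{\lambda\sqrt m}{\Lambda(r_m)}\sup_{\cS}\|\cH\|_h\le1+\op(1).
\]
If $\liminf\Lambda(r_m)>\Lambda(0)$, the constant $\sqrt{t_*/t_\circ}$ can be replaced by $1$. This is the case once $r_m$ exceeds a constant depending only on $L,\phi,q_1$.
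\end{theorem}

\begin{theorem}[real networks]\label{thm:real}
Let the input, activation and parameters be real, with $\mathcal N(0,1)$ hidden weights and $v_0$ uniform on the real unit sphere. In Section \ref{sec:limit}, use real Gaussians and replace the $2\times2$ matrices by the scalars $D=\phi'$, $B=b\phi''$, $P=1$, $[w]=w$, with $\chi_l=\E\phi'(X_l)^2$. Then Theorem \ref{thm:main} holds for the full Hessian $\nabla^2f$, with
\[
\Lambda(r)=\inf_{0<t<t_*}\max\{t^{-1/2},\,r\beta(t)\}.
\]
In particular, as $r\to\infty$, $\Lambda(r)\sim r\|\phi''\|_\infty\max_l\kappa_l\Theta_l$, where $\Theta_1=q_1$ and $\Theta_{l+1}=q_{l+1}+\chi_l\Theta_l$.
\end{theorem}

\begin{lemma}[the limit]\label{lem:Lambda}
The system \eqref{eq:sys} has a unique formal solution with $T(0)=0$, and its coefficients are nonnegative. We have $0<t_*\le t_\circ<\infty$. The function $\Lambda$ is continuous and nondecreasing, $\Lambda(sr)\le s\Lambda(r)$ for $s\ge1$, and $\Lambda(r)/r\to\beta(0)>0$ as $r\to\infty$. In particular, $\Lambda(r)\asymp1+r$.
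\end{lemma}

The remaining lemmas concern the linearized network. A \emph{neuron} is a pair $s=(l,i)\in[L]\times[m]$, and $x^0_s$ is its preactivation at $\theta_0$. Let $\cV=\bigoplus_s\C^2$. We write the layers of $a\in\cV$ as $a_l=(a_l^+,a_l^-)\in\C^m\oplus\C^m$. Let $P_S$ project onto the neurons in a set $S$, let $\sI$ project onto $a_L$, and let $\sP$ project onto $a_L^+$. We identify the range of $\sP$ with $\C^m$. The operators $Q,\Sigma,T$ act on each neuron of layer $l$ as $q_lP,\Sigma_l,T_l$. Put
\[
(Aa)_1=0,\qquad (Aa)_l=m^{-1/2}\big(W_0^{(l)}a_{l-1}^+,\ \overline{W_0^{(l)}}a_{l-1}^-\big)\quad(l\ge2).
\]
For an array $x=(x_s)$ of complex numbers, let $D_x=\bigoplus_sD(x_s)$ and
\[
Y_x=(I-AD_x)^{-1}Q^{1/2},\qquad J_x=\sP D_xY_x,\qquad V_x=\sI(I-D_xA)^{-1}.
\]
The inverses are finite sums. When $x=x^0$ we use the subscript $0$. For $v\in\C^m$, let $\mathbf v\in\cV$ be $(v,\bar v)$ placed in layer $L$. Since $A$ and $D_x$ commute with the map $(a^+,a^-)\mapsto(\overline{a^-},\overline{a^+})$, the entries of $V_x^\dagger\mathbf v$ have the form $(b_s,\bar b_s)$. We call $b_s$ the \emph{backward signal}.

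Given a sequence $\delta_m\to0$, call $(S,x)$ a \emph{sparse pair} if $|S|\le\delta_mm$ and $x=x^0$ outside $S$.

\begin{lemma}[reduction]\label{lem:red}
Let $\rho_m=o(\sqrt m)$. There is $\delta_m\to0$ such that the following hold with high probability, uniformly in $r\ge0$, $\theta\in\cB(\rho_m,r)$ and $\xi$. Here $u$ denotes the output component of $\xi$.
\begin{enumerate}[label=(\alph*),nosep]
\item There are a sparse pair $(S,x)$ and a linear contraction $\xi\mapsto(p,u)\in\cV\oplus\C^m$, both depending on $\theta$, with
\begin{equation}\label{eq:red}
\sqrt m\,\cH(\theta)[\xi]=\re\langle u,J_xp\rangle+\sum_{s\in S}(Y_xp)_s^\dagger B(x_s,b_s)(Y_xp)_s+\op(1)(1+r)|\xi|^2.
\end{equation}
\item If the hidden weights equal $W_0$, then \eqref{eq:red} holds with $x=x^0$ and the sum taken over all neurons. Every $(p,u)$ with $p^-=0$ comes from a $\xi$ of the same norm.
\item For every input with $|z'|^2\le C_0m$, we have $|\alpha^{(L)}|\le C\sqrt m$, $\|\cH\|_2\le C(1+r)/\sqrt m$ and $2\sqrt m\,|\partial_\xi f|\le|u^\dagger\alpha^{(L)}|+C(1+r)|\xi|$.
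\end{enumerate}
\end{lemma}

\begin{lemma}[extremal directions]\label{lem:ext}
Fix $0\le t<t_*$ and $\eps>0$, and let $n=\lceil\sqrt m\rceil$. With high probability there are unit vectors $w_1,\dots,w_n\in\C^m$ and unit directions $\xi_1,\dots,\xi_n$, with output components $u_j$, such that $\sum_j(w_jw_j^\dagger+u_ju_j^\dagger)\preceq C_{t,\eps}I$ and
\[
\sqrt m\,\cH(W_0,v_0+rw_j)[\xi_j]\ge\min\Big\{\frac1{2\sqrt t},\,r\beta(t)\Big\}-\eps(1+r)\qquad\text{for all }j\text{ and }r\ge0.
\]
For $t=0$, the first entry of the minimum is $+\infty$.
\end{lemma}

\subsection{Initialization results}

The next two lemmas hold for any $\delta_m\to0$. Their error terms are uniform over all sparse pairs, so the pair may depend on the weights.

\begin{lemma}[Jacobian norm]\label{lem:J}
We have $\|J_x\|^2\le1/t_*+\op(1)$ and $\|J_0\|^2=1/t_*+\op(1)$. For every $\eps>0$ there is $c>0$ such that, with high probability, at least $cm$ singular values of $J_0$ exceed $t_\circ^{-1/2}-\eps$.
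\end{lemma}

\begin{lemma}[sparse sets of neurons do not interact]\label{lem:loc}
For fixed $0\le t<t_*$, in norm,
\begin{align}
P_SY_x(I-tJ_x^\dagger J_x)^{-1}Y_x^\dagger P_S&=\bigoplus_{(l,i)\in S}F_l(t,x_{l,i})+\op(1),\label{eq:loc1}\\
P_SV_x^\dagger V_xP_S&=\bigoplus_{(l,i)\in S}\kappa_l^2I_2+\op(1),\qquad P_SV_x^\dagger\mathbf v_0=\op(1).\label{eq:loc2}
\end{align}
\end{lemma}

\subsection{Failure of the K\"ahler condition}

\begin{theorem}[ridge threshold]\label{thm:fail}
Let the data consist of the single pair $(z,y)$ with $y>0$ fixed, and let $0\le\lambda=o(m^{-1/3})$. With high probability, either $\theta_0\notin M$, or a path of length $o(1)$ runs from $\theta_0$ to $\partial M$. In the second case, the geodesic ball of any fixed radius $R>0$ is not compact.
\end{theorem}

This range contains the choice $\lambda=\mathcal O(K^{-2})$ proposed in \cite{G} in support of the nuclear norm hypothesis.

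\section{Conclusions}

We have determined the largest Dolbeault Hessian near initialization to leading order, for each fixed depth and each Euclidean radius $o(\sqrt m)$. The maximum is asymptotically attained without moving the hidden weights. One case is settled only up to a constant. If $t_*<t_\circ$ and the radius is so small that $\Lambda(r)=\Lambda(0)$, Theorem \ref{thm:geo} gives the flat norm exactly, but gives the intrinsic norm only within the factor $\sqrt{t_*/t_\circ}$. Growing depth and hidden perturbations of order $\sqrt m$ are not covered.

\appendix

\section{Main notations}

\begin{center}
\begin{tabular}{ll}
\hline
$\cH$, $h$, $\lambda$ & Dolbeault Hessian, information metric, ridge coefficient\\
$\cB(\rho,r)$, $\cS$ & layerwise ball, geodesic ball\\
$D$, $B$ & first and second derivatives at one neuron\\
$Y_x$, $J_x$ & parameter Jacobians of the preactivations and of the last layer\\
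$V_x^\dagger$ & backpropagation from the last layer\\
$\Sigma,T,F,N$ & solution of \eqref{eq:sys}\\
$(\cdot)_{[k]}$ & coefficient of degree $k$ in a power series\\
\hline
\end{tabular}
\end{center}

\section{Second derivative results}

This appendix uses Lemmas \ref{lem:J} and \ref{lem:loc}. Their proofs, in Appendix \ref{app:init}, use nothing from this appendix except Section \ref{app:limit}.

\subsection{Dolbeault Hessian asymptotics}\label{app:main}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By passing to subsequences, we may assume $r_m\to r_\infty\in[0,\infty]$.

\emph{Upper bound.} Fix $0<t<t_*$. Take $\theta\in\cB(\rho_m,r)$ and the pair $(S,x)$ from Lemma \ref{lem:red}. By Lemma \ref{lem:J}, $\Gamma=I-tJ_x^\dagger J_x\succeq cI$ with high probability. By \eqref{eq:loc2},
\[
|b_{l,i}|\le\kappa_lr+\op(1)(1+r)\qquad((l,i)\in S).
\]
Let $B_S=\bigoplus_{s\in S}B(x_s,b_s)$, and let $C_S$ be the left side of \eqref{eq:loc1}. The Hermitian operators $\Gamma^{-1/2}Y_x^\dagger B_SY_x\Gamma^{-1/2}$ and $C_S^{1/2}B_SC_S^{1/2}$ have the same nonzero eigenvalues. The square root is uniformly continuous on bounded sets of positive operators, and $B$ is real-linear in $b$. So \eqref{eq:loc1} gives
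\[
|\langle Y_xp,B_SY_xp\rangle|\le\big(r\beta(t)+\op(1)(1+r)\big)\big(|p|^2-t|J_xp|^2\big).
\]
We also have
\begin{equation}\label{eq:amgm}
|\re\langle u,J_xp\rangle|\le\frac1{2\sqrt t}\big(|u|^2+t|J_xp|^2\big).
\end{equation}
Bound both coefficients by their maximum and add. The terms $t|J_xp|^2$ cancel, and \eqref{eq:red} yields
\[
\sqrt m\sup_{\cB(\rho_m,r)}\|\cH\|_2\le\max\Big\{\frac1{2\sqrt t},\,r\beta(t)\Big\}+\op(1)(1+r).
\]
If $r_\infty<\infty$, choose $t$ nearly optimal for $\Lambda(r_\infty)$. If $r_\infty=\infty$, choose $t$ small and use continuity of $\beta$ at $0$ (Section \ref{app:limit}). In either case, Lemma \ref{lem:Lambda} gives the upper bound.

\emph{Lower bound.} There are three cases.

(i) If $r_\infty=\infty$, apply Lemma \ref{lem:ext} with $t=0$.

(ii) If $r_\infty<\infty$ and $\Lambda(r_\infty)>\Lambda(0)$, take $E$ strictly between these values and put $t=1/(4E^2)<t_*$. Since $\max\{E,r_\infty\beta(t)\}\ge\Lambda(r_\infty)>E$, we have $r_\infty\beta(t)>E$. Lemma \ref{lem:ext} then gives the lower bound $E-\eps(1+r_m)$. Let $\eps\downarrow0$ and $E\uparrow\Lambda(r_\infty)$.

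(iii) If $\Lambda(r_\infty)=\Lambda(0)$, evaluate at $\theta_0$. By \eqref{eq:loc2} applied to singletons, $\max_s|b_s|=\op(1)$. Lemmas \ref{lem:red}(b) and \ref{lem:J} give $\sqrt m\|\cH(\theta_0)\|_2=\frac12\|J_0\|+\op(1)=\Lambda(0)+\op(1)$.

Finally, the Euclidean ball of radius $r$ lies between $\cB(0,r)$ and $\cB(r,r)$.
\end{proof}

\subsection{Reduction to a sparse set of neurons}

\begin{proof}[Proof of Lemma \ref{lem:red}]
Work on the event $\max_l\|W_0^{(l)}\|\le C\sqrt m$. Enlarging $\rho_m$, assume $\eps:=\rho_m/\sqrt m\ge m^{-1/2}$. Induction on $l$ gives
\begin{equation}\label{eq:fw}
|\alpha^{(l)}(\theta)|\le C\sqrt m,\qquad |x^{(l)}(\theta)-x^{(l)}(\theta_0)|\le C\eps\sqrt m.
\end{equation}
Write $\xi=(\dot W^{(1)},\dots,\dot W^{(L)},u)$. Along $\theta+\zeta\xi$, at $\zeta=0$, put $y_l=(\partial_\zeta x^{(l)},\partial_\zeta\overline{x^{(l)}})$ and $a_l=(\partial_\zeta\alpha^{(l)},\partial_\zeta\overline{\alpha^{(l)}})$, with $a_0=0$. Then $a=D_{x(\theta)}y$ and
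\begin{align*}
\sqrt m\,y_l&=\big(\dot W^{(l)}\alpha^{(l-1)}+W^{(l)}a_{l-1}^+,\ \overline{W^{(l)}}a_{l-1}^-\big),\\
\sqrt m\,\partial_\zeta\partial_{\bar\zeta}x^{(l)}&=W^{(l)}\partial_\zeta\partial_{\bar\zeta}\alpha^{(l-1)}+\dot W^{(l)}\overline{a_{l-1}^-}.
\end{align*}
In particular, $|y|+|a|\le C|\xi|$. Let $b_l(\theta)\in\C^m$ be the gradient of $\sqrt mf$ in $\alpha^{(l)}$ for the inner product $\re\langle\cdot,\cdot\rangle$. It is the backward signal computed with the weights and preactivations of $\theta$, so $|b(\theta)|\le C(1+r)$. Applying the chain rule from layer $L$ down to layer $1$ gives
\begin{equation}\label{eq:chain}
\sqrt m\,\cH[\xi]=\re\langle u,a_L^+\rangle+\sum_sy_s^\dagger B(x_s(\theta),b_s(\theta))y_s+\mathcal O\big((1+r)m^{-1/2}\big)|\xi|^2.
\end{equation}
The remainder collects the terms $m^{-1/2}\dot W^{(l)}\overline{a_{l-1}^-}$. So far we have used only $|z|^2\le C_0m$. Together with $2\sqrt m\,\partial_\xi f=u^T\overline{\alpha^{(L)}}+v^\dagger a_L^++v^Ta_L^-$, this proves (c).

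Put $p_l=(\dot W^{(l)}\alpha^{(l-1)}/|\alpha^{(l-1)}|,\,0)$. Then $\xi\mapsto(p,u)$ is a contraction, and rank-one matrices $\dot W^{(l)}$ realize any $p$ with $p^-=0$ isometrically. The law of large numbers and \eqref{eq:fw} give $|\alpha^{(l-1)}|^2/m=q_l+\op(1)$ uniformly on the ball. Now (b) follows from \eqref{eq:chain}.

For (a), let $S$ consist of the neurons with $|x_s(\theta)-x_s^0|>\sqrt\eps$ or $|b_s(\theta)|>m^{-1/4}(1+r)$. Then $|S|\le C\eps m$, so we take $\delta_m=C\eps$. Let $x$ equal $x(\theta)$ on $S$ and $x^0$ elsewhere. The neurons outside $S$ contribute $\mathcal O(m^{-1/4})(1+r)|\xi|^2$ to \eqref{eq:chain}. Moreover, $\|D_{x(\theta)}-D_x\|\le C\sqrt\eps$, and the normalized weights have moved by at most $\eps$. Hence $y=Y_xp+\op(1)|\xi|$ and $a_L^+=J_xp+\op(1)|\xi|$, and $b(\theta)$ is within $o(1)(1+r)$ of the signal defined by $V_x^\dagger\mathbf v$. Substituting gives \eqref{eq:red}.
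\end{proof}

\textit{Remark.} In Theorem \ref{thm:main}, $\rho_m=o(\sqrt m)$ cannot be replaced by $\rho_m=c\sqrt m$ for any $c>0$. Take $L=2$, $q_1=1$, $r=0$ and $\phi(x)=x+\eta\psi(x)$, with $\psi\ne0$ smooth and compactly supported. Multiply $W_0^{(2)}$ by $\sigma\in[1,1+c/3]$. Since $\|W_0^{(2)}\|/\sqrt m\to2$, \eqref{eq:chain} gives $\sqrt m\|\cH\|_2=\frac12\sqrt{1+4\sigma^2}+\mathcal O(\eta)+\op(1)$. For small $\eta$, the value at $\sigma=1+c/3$ exceeds the value $\Lambda(0)$ at $\sigma=1$.

\subsection{Extremal directions}

\begin{proof}[Proof of Lemma \ref{lem:ext}]
Choose $l$, $x_*$ and $|b|=1$ such that, with $F=F_l(t,x_*)$, the matrix $F^{1/2}B(x_*,b)F^{1/2}$ has an eigenvalue $\mu>0$ with $\kappa_l\mu>\beta(t)-\eps/2$. The sign can be arranged by replacing $b$ with $-b$. A unit eigenvector has the form $F^{1/2}\omega$, so
\[
\omega^\dagger F\omega=1,\qquad (F\omega)^\dagger B(x_*,b)F\omega=\mu.
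\]
Let $s_1,\dots,s_n$ be the neurons of layer $l$ whose preactivations are nearest to $x_*$. The empirical law of the layer tends to a Gaussian and $n=o(m)$, so $\max_j|x^0_{s_j}-x_*|=\op(1)$. Let $\iota_j:\C^2\to\cV$ be the inclusion at $s_j$.

The last layer of $V_0\iota_j(b,\bar b)$ has the form $(w_j',\overline{w_j'})$, and $|w_j'|=\kappa_l+\op(1)$ by \eqref{eq:loc2}. Put $w_j=w_j'/|w_j'|$. Apply \eqref{eq:loc2} to all sets of two neurons. At $v=v_0+rw_j$, it shows that the backward signal is $r\kappa_lb$ at $s_j$ and $0$ at every other neuron, up to a uniform error $\op(1)(1+r)$.

Let $p_j=(I-tJ_0^\dagger J_0)^{-1}Y_0^\dagger\iota_j\omega$, $u_j'=\sqrt tJ_0p_j$ and $\gamma_j=2t|J_0p_j|^2$. These are bounded, and $p_j^-=0$. By \eqref{eq:loc1},
\[
(Y_0p_j)_{s_j}=F\omega+\op(1),\qquad |p_j|^2-t|J_0p_j|^2=1+\op(1).
\]
Thus $|p_j|^2+|u_j'|^2=1+\gamma_j+\op(1)$. Let $\xi_j$ be the unit direction that Lemma \ref{lem:red}(b) associates with the normalization of $(p_j,u_j')$. Then
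\[
\sqrt m\,\cH(W_0,v_0+rw_j)[\xi_j]=\frac{\gamma_j/(2\sqrt t)+r\kappa_l\mu}{\gamma_j+1}+\op(1)(1+r),
\]
where the first term of the numerator is absent if $t=0$. A weighted average is at least the minimum, which gives the stated inequality. Up to bounded scalar factors, the $w_j$ and the $u_j$ are images of orthonormal families under operators of bounded norm. This gives the bound on $\sum_j(w_jw_j^\dagger+u_ju_j^\dagger)$.
\end{proof}

\subsection{Geodesic balls}\label{app:geo}

\begin{proof}[Proof of Theorem \ref{thm:geo}]
Write $r=r_m$. By \eqref{eq:reg}, $r=o(\sqrt m)$ and $\lambda\sqrt m\to\infty$. Let
\[
\Omega=\big\{\theta:\ |\theta-\theta_0|\le2r+1,\ \|f(\theta)-f(\theta_0)\|_{L^2}\le2R+1\big\},
\]
where $L^2$ refers to the data. By Lemma \ref{lem:red}(c), $|f(\theta_0;z')|\le C$, and on $\Omega$ the last term of \eqref{eq:h} has modulus at most
\[
C(1+R)(1+r)m^{-1/2}|\xi|^2=\eps_m\lambda|\xi|^2,\qquad\eps_m\to0.
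\]
So $\Omega\subset M$. Since $|df(\xi)|\le2|\partial_\xi f|$, a curve of length $\ell$ in $\Omega$ moves $\theta$ by at most $\ell/\sqrt{(1-\eps_m)\lambda}$, and moves $f$ by at most $2\ell$ in $L^2$. A curve from $\theta_0$ of length at most $R+\frac14\min\{1,\sqrt\lambda\}$ therefore never reaches $\partial\Omega$. It follows that $\cS$ is a closed subset of the compact set $\Omega$, and that it lies in the Euclidean ball of radius $r/\sqrt{1-\eps_m}$. Theorem \ref{thm:main}, Lemma \ref{lem:Lambda} and $h\succeq(1-\eps_m)\lambda I$ give both upper bounds.

For the lower bounds, let $\cI(w)=\frac1{4m}\E|w^\dagger\alpha^{(L)}(W_0;z')|^2$. This form on $\C^m$ has bounded trace. Averaging over the family in Lemma \ref{lem:ext}, we find $j$ with
\begin{equation}\label{eq:avg}
\cI(w_j)+\cI(u_j)\le Cm^{-1/2}.
\end{equation}
Since $f$ is real-linear in $v$, Lemma \ref{lem:red}(c) shows that at points $(W_0,v)$ with $|v-v_0|\le r$,
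\begin{equation}\label{eq:fisher}
h[(0,w)]=\lambda|w|^2+\cI(w),\qquad \E|\partial_\xi f|^2\le2\cI(u)+C(1+r)^2|\xi|^2/m.
\end{equation}
Put $r'=R/\sqrt{\lambda+\cI(w_j)}=(1-o(1))r$. The segment from $\theta_0$ to $(W_0,v_0+r'w_j)$ lies in $\Omega$ and has length $R$, so its endpoint is in $\cS$. There $h[\xi_j]\le(1+o(1))\lambda$, because $(1+r)^2/m=o(\lambda)$. Cases (i) and (ii) of Appendix \ref{app:main} now give matching lower bounds for both norms.

In case (iii), the point $\theta_0$ gives the lower bound for the flat norm. For the intrinsic norm, take the $cm$ pairs of singular vectors from Lemma \ref{lem:J}. One such pair $(p,u)$ has $\cI(u)\le C/m$. The unit direction $\xi$ associated with $(p,u)/\sqrt2$ satisfies $h[\xi]\le(1+o(1))\lambda$ and $\sqrt m\,\cH(\theta_0)[\xi]\ge\frac12(t_\circ^{-1/2}-\eps)-\op(1)$. Finally, $\frac12t_\circ^{-1/2}=\sqrt{t_*/t_\circ}\,\Lambda(0)$.
\end{proof}

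\subsection{Properties of the limit}\label{app:limit}

\begin{proof}[Proof of Lemma \ref{lem:Lambda}]
The condition $T(0)=0$ determines $\Sigma(0)$ by a forward recursion. Order the unknowns as $T_L,\dots,T_1,\Sigma_1,\dots,\Sigma_L$. In \eqref{eq:sys}, the degree $k$ coefficient of each unknown is a polynomial in lower degree coefficients and in degree $k$ coefficients of earlier unknowns. This triangular structure gives a unique formal solution. It also makes the derivative of the fixed point map at $t=0$ nilpotent, so the series converge near $0$ by the analytic implicit function theorem.

Multiplying $D(x)$ on both sides by suitable diagonal unitaries replaces its entries by their moduli. These unitaries commute with $\Sigma_l,T_l$ and cancel in the diagonal parts in \eqref{eq:sys}. So all coefficients are nonnegative. Consequently, the conditions defining $t_*$ and $t_\circ$ hold on $[0,t_*)$ and $[0,t_\circ)$ respectively, and $t_*>0$.

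Over an atomless measure, a finite-rank perturbation cannot decrease the norm of a multiplication operator: test it on functions with shrinking support. Therefore
\begin{equation}\label{eq:ess}
\max_l\sup_x\|T_l^{1/2}D(x)\Sigma_l^{1/2}\|=\|T^{1/2}\wh D\Sigma^{1/2}\|\le\|T^{1/2}\wh\Delta\Sigma^{1/2}\|.
\end{equation}
This gives $t_*\le t_\circ$. It also shows that $F_l(t,x)$ is bounded in $x$ and continuous in $t<t_*$, uniformly in $x$. Thus $\beta$ is finite and continuous.

A harmonic function with bounded gradient is affine, so $\phi_{x\bar x}\not\equiv0$. Hence $\beta(0)\ge q_L\|\phi_{x\bar x}\|_\infty>0$ and $t_\circ\le(q_L\|\phi_x\|_\infty^2)^{-1}<\infty$. Since $F_l(t,x)\succeq\Sigma_l(t)\succeq F_l(0,x)$, the matrix $F_l(0,x)^{1/2}$ is a contraction times $F_l(t,x)^{1/2}$. So $\beta(t)\ge\beta(0)$, and $\Lambda(r)/r\to\beta(0)$ follows. Monotonicity and $\Lambda(sr)\le s\Lambda(r)$ are immediate from the definition, and they give continuity for $r>0$. Continuity at $0$ holds because $\Lambda$ is a nondecreasing infimum of continuous functions.
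\end{proof}

\section{Initialization results}\label{app:init}

\subsection{Conditioning on the forward pass}\label{app:cond}

Take independent infinite sequences of independent $\mathcal{CN}(0,1)$ variables, one for each layer, and let $g_l$ consist of the first $m$ terms. Let the $G_l$ be further independent matrices with $\mathcal{CN}(0,1/m)$ entries. With $e_l=\alpha^{(l)}/|\alpha^{(l)}|$ (any unit vector if $\alpha^{(l)}=0$), we generate the initialization recursively by
\[
m^{-1/2}W_0^{(l)}=G_l(I-e_{l-1}e_{l-1}^\dagger)+m^{-1/2}g_le_{l-1}^\dagger.
\]
Given the earlier layers, this matrix has the required Gaussian law. The preactivations $x_l^0=m^{-1/2}|\alpha^{(l-1)}|g_l$ depend only on the $g$'s. Almost surely, the empirical law of $(x^0_{1,i},\dots,x^0_{L,i})$, $i\le m$, converges to $\bigotimes_l\mathcal{CN}(0,q_l)$ in the quadratic Wasserstein distance. We fix such a realization of the $g$'s. It suffices to prove convergence in conditional probability.

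The decomposition reads $A=G(I-\Pi)+Z$. Here $G$ and $Z$ are built from the matrices $G_l$ and $m^{-1/2}g_le_{l-1}^\dagger$ in the way that $A$ is built from $m^{-1/2}W_0^{(l)}$. The projection $\Pi$ acts as $(e_le_l^\dagger,\bar e_l\bar e_l^\dagger)$ on layer $l<L$ and vanishes on layer $L$. The operators $\Pi$ and $Z=Z\Pi$ are deterministic and bounded, with rank at most $2L$. Put
\[
U_x=(I-ZD_x)^{-1},\qquad\Delta_x=(I-\Pi)D_xU_x,\qquad\wt Y_x=(I-G\Delta_x)^{-1}Q^{1/2}.
\]
The operator $\Delta_x$ is bounded and is lower triangular in the layers. From $I-AD_x=(I-G\Delta_x)(I-ZD_x)$ we get
\begin{equation}\label{eq:fac}
Y_x=U_x\wt Y_x,\qquad J_x=\sP\Delta_x\wt Y_x.
\end{equation}
Let $\cU_S$ be the sum of the ranges of $P_S$ and $D_0^\dagger\Pi$. It has dimension at most $2|S|+2L$. If $a\perp\cU_S$, then $D_xa=D_0a$ and $\Pi D_0a=ZD_0a=0$. Hence
\begin{equation}\label{eq:low}
\Delta_x-D_0=(\Delta_x-D_0)P_{\cU_S}.
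\end{equation}

Wasserstein convergence makes the $|x^0_{l,i}|^2$ uniformly integrable. So $\|\Pi P_S\|$, $\|ZP_S\|$ and $\|P_SZ\|$ are $o(1)$, uniformly over $|S|\le\delta_mm$. Since $P_S$ commutes with $D_x$, it follows that $U_x=U_0+o(1)$, and then that
\begin{equation}\label{eq:split}
P_SU_x=P_S+o(1),\qquad\Delta_x=P_SD_x+(I-P_S)\Delta_0(I-P_S)+o(1),
\end{equation}
uniformly over sparse pairs.

We next relate $\Delta_0$ to $\wh\Delta$. For each layer, an optimal transport map partitions $\C$ into $m$ cells of Gaussian mass $1/m$, such that the step function equal to $x^0_{l,i}$ on cell $i$ tends to the identity function in $L^2$. Embed $\cV$ isometrically in $\wh\cV$ by sending $a$ to the step function with values $\sqrt m\,a_{l,i}$, and extend $D_0,\Pi,Z,\Delta_0$ by zero. Lipschitz functions are approximated by step functions and are dense in $L^2$. Hence $D_0\to\wh D$ and $D_0^\dagger\to\wh D^\dagger$ strongly. Also $\Pi\to\wh\Pi$ and $Z\to\wh Z$ in norm. Each term in the expansion of $\Delta_0-D_0$ contains $\Pi$ or $Z$, so $\Delta_0-D_0\to\wh\Delta-\wh D$ in norm.

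Fix $t<t_*$, and put $O_m=T^{1/2}\Delta_0\Sigma^{1/2}$ and $O=T^{1/2}\wh\Delta\Sigma^{1/2}$. Suppose unit vectors $a_m$ converge weakly to $a$. Then $O_ma\to Oa$, and $O_m(a_m-a)\to0$ weakly. The finite-rank part is negligible on $a_m-a$, so \eqref{eq:ess} gives $|O_m(a_m-a)|\le\|O\||a_m-a|+o(1)$. Therefore
\[
|O_ma_m|^2\le\|O\|^2(|a|^2+|a_m-a|^2)+o(1)=\|O\|^2+o(1).
\]
By weak compactness, $\limsup\|O_m\|\le\|O\|<1$. With \eqref{eq:split} and \eqref{eq:ess}, this shows that for large $m$ and all sparse pairs,
\begin{equation}\label{eq:gap}
\|T(t)^{1/2}\Delta_x\Sigma(t)^{1/2}\|\le1-c_t.
\end{equation}

\subsection{Uniform moments}

For an operator $\Delta$, define the formal series
\[
F[\Delta]=\sum_{n\ge0}\Sigma(\Delta^\dagger T\Delta\Sigma)^n,\qquad N[\Delta]=\sum_{n\ge0}T(\Delta\Sigma\Delta^\dagger T)^n.
\]
With $\wt V_x=\sP(I-\Delta_xG)^{-1}$, so that $J_x=\wt V_x\Delta_xQ^{1/2}$, their random counterparts are
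\[
\cF=\sum_{k\ge0}t^k\,\wt Y_x(J_x^\dagger J_x)^k\wt Y_x^\dagger,\qquad\cN=\sum_{k\ge0}t^{k+1}\,\wt V_x^\dagger(J_xJ_x^\dagger)^k\wt V_x.
\]

\begin{lemma}\label{lem:mom}
Fix $k$. The following hold uniformly over sparse pairs.
\begin{enumerate}[label=(\alph*),nosep]
\item $\|\E\cF_{[k]}-F[\Delta_x]_{[k]}\|\to0$.
\item If $\mathcal W_S$ are deterministic subspaces with $\max_S\dim\mathcal W_S=o(m)$, then $\|P_{\mathcal W_S}(\cF_{[k]}-F[\Delta_x]_{[k]})P_{\mathcal W_S}\|=\op(1)$.
\end{enumerate}
The same holds for $\cN$ and $N$. These statements remain true if $\Pi$ and $Z$ are set to zero. They also remain true if $\sP$ is replaced by $\sI$ and the condition $T_L=tP$ by $T_L=tI_2$.
\end{lemma}

\begin{proof}
The argument is the same for all variants. We drop the subscript $x$.

(a) On $\cV\oplus\cV$, let
\[
\mathbf X_0=\begin{pmatrix}Q&0\\0&t\sP\end{pmatrix},\quad
\mathbf G=\begin{pmatrix}0&G\\G^\dagger&0\end{pmatrix},\quad
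\mathbf D=\begin{pmatrix}0&\Delta^\dagger\\\Delta&0\end{pmatrix},\quad
\mathbf X=\mathbf X_0+\mathbf G,\quad
\mathbf N=\mathbf X(I-\mathbf D\mathbf X)^{-1}.
\]
At $t=0$, the matrix $\mathbf D\mathbf X$ is block triangular with nilpotent diagonal blocks. So each coefficient of $\mathbf N$ is a fixed polynomial in $G,\Delta$, their adjoints, $Q$ and $\sP$. Eliminating the off-diagonal blocks from $\mathbf N=\mathbf X+\mathbf X\mathbf D\mathbf N$ gives
\[
\mathbf N_{11}=\wt Y\wt Y^\dagger(I+t\Delta^\dagger\sP\Delta\mathbf N_{11}),\qquad
\mathbf N_{22}=t\wt V^\dagger\wt V(I+\Delta Q\Delta^\dagger\mathbf N_{22}).
\]
Thus $\mathbf N_{11}=\cF$ and $\mathbf N_{22}=\cN$.

Let $\mathbf R=\mathbf D+\mathbf D\mathbf N\mathbf D$, and let $\eta$ be the linear map $\mathbf C\mapsto\E[\mathbf G\mathbf C\mathbf G]$. The derivative of $(I-\mathbf D\mathbf X)^{-1}=I+\mathbf D\mathbf N$ in a direction $\dot{\mathbf G}$ is $\mathbf R\dot{\mathbf G}(I+\mathbf D\mathbf N)$. Gaussian integration by parts therefore gives, coefficientwise,
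\begin{equation}\label{eq:ibp}
\E\mathbf N=\E\big[(\mathbf X_0+\eta(\mathbf R))(I+\mathbf D\mathbf N)\big].
\end{equation}
For a deterministic $m\times m$ matrix $H$ and $l\ge2$,
\begin{equation}\label{eq:wick}
\E G_lHG_l^\dagger=\frac{\operatorname{Tr}H}mI,\qquad\E G_lH\overline{G_l}=\frac{H^T}m,\qquad\E G_lHG_l=\E G_lHG_l^T=0.
\end{equation}
Hence $\eta(\mathbf R)=\eta_0(\mathbf R)+\mathcal O(\|\mathbf R\|/m)$ coefficientwise, where $\eta_0(\mathbf R)$ is the following diagonal matrix. On the block $(l+1,\pm)$ of the first copy of $\cV$, it is the normalized trace of the block $(l,\pm)$ of $\mathbf R_{22}=\Delta\cF\Delta^\dagger$. On the block $(l-1,\pm)$ of the second copy, it is the normalized trace of the block $(l,\pm)$ of $\mathbf R_{11}=\Delta^\dagger\cN\Delta$. It vanishes on the remaining blocks.

All moments of $\|G\|$ are bounded in $m$. By the Gaussian Poincar\'e inequality, the coefficients of these traces have variance $\mathcal O(1/m)$. Put $\Xi=\mathbf X_0+\E\eta_0(\mathbf R)$, and call its diagonal blocks $\Sigma^{(m)}$ and $T^{(m)}$. Their coefficients are bounded, and $T^{(m)}(0)=0$ because $\cN(0)=0$. Now \eqref{eq:ibp} gives, coefficientwise in norm,
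\[
\E\mathbf N=(I-\Xi\mathbf D)^{-1}\Xi+o(1).
\]
The diagonal blocks on the right are $F[\Delta]$ and $N[\Delta]$, formed with $\Sigma^{(m)},T^{(m)}$ in place of $\Sigma,T$.

Insert this into the definition of $\Xi$. By \eqref{eq:low}, replacing $\Delta$ by $D_0$ changes each coefficient by a bounded matrix of rank $o(m)$, so it changes normalized traces by $o(1)$. The resulting empirical averages over $x^0_{l,i}$ converge to Gaussian expectations. Hence $(\Sigma^{(m)},T^{(m)})$ solves \eqref{eq:sys} up to $o(1)$ in each coefficient. By the triangular structure in Section \ref{app:limit}, its coefficients converge to those of $(\Sigma,T)$. Every error was uniform in $(S,x)$.

(b) The set $\mathcal E=\{\|G\|\le3\}$ is convex and has probability at least $1-Ce^{-cm}$. Fix a sparse pair and a unit vector $a$. On $\mathcal E$, the function $\langle a,\cF_{[k]}a\rangle$ is bounded and $C_k$-Lipschitz in $G$ for the Frobenius norm. A Lipschitz extension has the same mean up to $o(1)$. The entries have variance $1/m$, so Gaussian concentration gives, for large $m$,
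\[
\mathbb P\big(\mathcal E\cap\{|\langle a,(\cF_{[k]}-\E\cF_{[k]})a\rangle|>\eps\}\big)\le2e^{-c_k\eps^2m}.
\]
There are $e^{o(m)}$ sets $S$, and the unit sphere of $\mathcal W_S$ has a $\frac14$-net of size $e^{o(m)}$. The bounded set $D(\C)$ contains a finite $\eps$-net. So for each $S$, there are $e^{o(m)}$ choices of $x$ that approximate every possible $D_x$ within $\eps$. Take a union bound over these three families. On $\mathcal E$, both $\cF_{[k]}$ and $F[\Delta_x]_{[k]}$ are Hermitian and Lipschitz in $D_x$. With (a), the norm in (b) is at most $C_k\eps$ for all sparse pairs, with high probability. The proof for $\cN$ is identical.
\end{proof}

\subsection{The Jacobian norm}

A sequence of tuples of matrices \emph{converges strongly in distribution} if the normalized trace and the norm of every $*$-polynomial in them converge to those of a tuple in a $C^*$-algebra with a faithful trace. We use the following result.

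\medskip\noindent\textbf{Theorem (Fan, Sun and Wang \cite[Section 4.2]{FSW}).} \emph{If a tuple of deterministic matrices converges strongly in distribution, then almost surely so does the tuple obtained by adjoining a fixed number of independent normalized GOE matrices.}

\begin{proof}[Proof of Lemma \ref{lem:J}]
\emph{Step 1: coefficient bounds.} Fix $0<t<t_*$. For complex $\tau$ with $|\tau|\le t$, nonnegativity of the coefficients lets us write $\Sigma(\tau)=\Sigma(t)^{1/2}H\Sigma(t)^{1/2}$ with $\|H\|\le1$, and likewise for $T(\tau)$. By \eqref{eq:gap}, the series $F[\Delta_x](\tau)$ converges and is uniformly bounded on this disc. Cauchy's estimate gives
\begin{equation}\label{eq:cauchy}
\|F[\Delta_x]_{[k]}\|\le C_tt^{-k}\qquad(k\ge0).
\end{equation}
In the same way, $\|F[D_0]_{[k]}\|\le C_tt^{-k}$ for $0<t<t_\circ$.

\emph{Step 2: independent weights.} Let $J^\circ=\sP D_0(I-GD_0)^{-1}Q^{1/2}$, and identify $\cV$ with $\C^{2L}\otimes\C^m$. The matrix $D_0$ and the matrix units of $\C^{2L}$ converge strongly in distribution. Indeed, they are obtained by evaluating bounded continuous matrix functions at points of $\C^L$ whose empirical law tends to a measure of full support. Up to a constant factor, the real and imaginary parts of $G_2,\dots,G_L$ can be realized as off-diagonal blocks of independent GOE matrices of size $2Lm$.

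The cited theorem thus applies to $J^\circ$. The spectral law of $J^\circ J^{\circ\dagger}$ converges to a measure $\nu$, and $\|J^\circ\|^2\to\max\operatorname{supp}\nu$ by faithfulness. When $\Pi=Z=0$, we have $(J^\circ J^{\circ\dagger})^{k+1}=\sP D_0\cF_{[k]}D_0^\dagger\sP$. Lemma \ref{lem:mom}(a) and Step 1 bound the moment of $\nu$ of order $k+1$ by $C_tt^{-k}$ for each $t<t_\circ$. So $\max\operatorname{supp}\nu\le1/t_\circ\le1/t_*$.

\emph{Step 3: the uniform upper bound.} We have the identity
\begin{equation}\label{eq:diff}
J_x-J^\circ=\sP(I-D_0G)^{-1}(\Delta_x-D_0)\wt Y_x.
\end{equation}
Fix $0<t<t_*$ and $\eps>0$. Work on the event that $\|G\|\le3$ and $\|J^\circ\|\le t^{-1/2}$. Suppose some sparse pair has $\|J_x\|\ge t^{-1/2}+\eps$, and let $\psi$ be a top unit right singular vector. Then \eqref{eq:diff} and \eqref{eq:low} force $|P_{\cU_S}\wt Y_x\psi|\ge c\eps$. Hence, for every $k$,
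\[
\|P_{\cU_S}\cF_{[k]}P_{\cU_S}\|\ge c^2\eps^2(t^{-1/2}+\eps)^{2k}.
\]
Choose a fixed $k$ for which the right side exceeds $2C_tt^{-k}$. By Lemma \ref{lem:mom}(b) and \eqref{eq:cauchy}, the probability that such a pair exists tends to zero.

\emph{Step 4: the lower bound.} Suppose that, for some $t_1>t_*$, the event $\|J_0\|^2\le1/t_1$ has probability bounded below along a subsequence. On its intersection with $\{\|G\|\le3\}$, both $\cF_{[k]}$ and $\cN_{[k]}$ have norm at most $Ct_1^{-k}$, with $C$ independent of $k$. Apply Lemma \ref{lem:mom}(b) to the line spanned by an eigenvector of $F[\Delta_0]_{[k]}$ with eigenvalue of largest modulus. Along the subsequence, this gives $\limsup\|F[\Delta_0]_{[k]}\|\le Ct_1^{-k}$, and likewise for $N$. Passing to the strong operator limit of Section \ref{app:cond},
\[
\|F[\wh\Delta]_{[k]}\|+\|N[\wh\Delta]_{[k]}\|\le Ct_1^{-k}.
\]
As in \eqref{eq:ess}, the same bound holds for the multiplication operators $F[\wh D]_{[k]}$ and $N[\wh D]_{[k]}$. By \eqref{eq:sys}, the series $\Sigma$ and $T$ then converge for $t<t_1$.

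For such $t$, the operator $\wh F=F[\wh\Delta](t)$ satisfies $\wh F=\Sigma+\Sigma\wh\Delta^\dagger T\wh\Delta\wh F$. With $H_t=T^{1/2}\wh\Delta\Sigma\wh\Delta^\dagger T^{1/2}$, this gives
\[
(I-H_t)\big(I+T^{1/2}\wh\Delta\wh F\wh\Delta^\dagger T^{1/2}\big)=I.
\]
So $1$ is never in the spectrum of the positive operator $H_t$. Since $H_0=0$ and $H_t$ is norm continuous, $\|H_t\|<1$ for all $t<t_1$. This contradicts $t_1>t_*$.

\emph{Step 5: multiplicity.} Step 4 with $\Pi=Z=0$ shows that $\max\operatorname{supp}\nu=1/t_\circ$. So a positive proportion of the singular values of $J^\circ$ exceed $t_\circ^{-1/2}-\eps$. By \eqref{eq:diff}, $J_0-J^\circ$ has rank at most $2L$, and interlacing completes the proof.
\end{proof}

\subsection{Response of a sparse set of neurons}

\begin{proof}[Proof of Lemma \ref{lem:loc}]
By Lemma \ref{lem:J}, \eqref{eq:fac} and \eqref{eq:split}, the left side of \eqref{eq:loc1} equals $\sum_kt^kP_S\cF_{[k]}P_S+\op(1)$. Choose $t<t'<t_*$. Lemma \ref{lem:J} and \eqref{eq:cauchy} bound the terms of this series, and those of $F[\Delta_x](t)$, by $C(t/t')^k$. We may therefore apply Lemma \ref{lem:mom}(b) term by term, obtaining $P_SF[\Delta_x](t)P_S+\op(1)$. The series in $n$ that defines $F[\Delta_x](t)$ converges uniformly by \eqref{eq:gap}. In each of its terms, \eqref{eq:split} lets us replace $\Delta_x$ by $D_x$ after compression to $S$. This proves \eqref{eq:loc1}.

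Next, $AP_S=GP_S+\op(1)$ and $\sI D_x(I-AD_x)^{-1}=\sI\Delta_x(I-G\Delta_x)^{-1}$. Thus
\[
V_xP_S=\sI P_S+\sI D_x(I-AD_x)^{-1}AP_S=\sI(I-\Delta_xG)^{-1}P_S+\op(1).
\]
Use Lemma \ref{lem:mom}(b) for $\cN_{[1]}$, with $\sI$ in place of $\sP$. It gives $P_SV_x^\dagger V_xP_S=P_ST_{[1]}P_S+\op(1)$, where now $(T_L)_{[1]}=I_2$ and $(T_{l-1})_{[1]}=\diag\E[D(X_l)^\dagger(T_l)_{[1]}D(X_l)]$. Since $\diag\E[D(X_l)^\dagger D(X_l)]=\chi_lI_2$, we get $(T_l)_{[1]}=\kappa_l^2I_2$.

Finally, condition on the hidden weights, with $\|A\|\le C$. For a fixed sparse pair and a fixed unit vector $a$, concentration on the sphere gives $\mathbb P(|\langle V_xa,\mathbf v_0\rangle|>\eps)\le Ce^{-c\eps^2m}$. The union bound from Lemma \ref{lem:mom}(b), with $a$ in the range of $P_S$, proves the last assertion.
\end{proof}

\section{Additional results}

\subsection{The ridge threshold}

\begin{proof}[Proof of Theorem \ref{thm:fail}]
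Apply Lemma \ref{lem:ext} with $t=0$ and $\eps=\beta(0)/4$, and choose $j$ satisfying \eqref{eq:avg}. Neither \eqref{eq:avg} nor \eqref{eq:fisher} used the condition \eqref{eq:reg}. Put $r=C_1(1+\lambda\sqrt m)=o(m^{1/6})$, where $C_1\ge1$ is fixed, and let $\theta_1=(W_0,v_0+rw_j)$.

Since $v_0$ is uniform and independent of $W_0$, we have $f(\theta_0)=\op(1)$. Also $|f(\theta_1)-f(\theta_0)|\le2r\,\cI(w_j)^{1/2}=o(1)$. So $f(\theta_1)-y\le-y/2$ with high probability, while $\sqrt m\,\cH(\theta_1)[\xi_j]\ge r\beta(0)/2$. By \eqref{eq:h} and \eqref{eq:fisher}, at $\theta_1$ and for large $m$,
\[
h[\xi_j]\le\lambda+Cm^{-1/2}-\tfrac14y\beta(0)C_1(m^{-1/2}+\lambda),
\]
with $C$ independent of $C_1$. For large $C_1$ this is negative, so $\theta_1\notin M$. If $\theta_0\in M$, the segment from $\theta_0$ to $\theta_1$ meets $\partial M$. By \eqref{eq:fisher}, its length up to the first such point is at most $r(\lambda+Cm^{-1/2})^{1/2}=o(1)$.
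\end{proof}

\subsection{Real networks}

\begin{proof}[Proof of Theorem \ref{thm:real}]
Give each neuron the space $\mathbb R$ in place of $\C^2$, so that $\sP=\sI$ and $\mathbf v=v$. The proof of Theorem \ref{thm:main} changes in three places.

First, the second derivative along a real line gives \eqref{eq:chain} with $2\langle u,a_L\rangle$ as its first term and with $B(x,b)=b\phi''(x)$. The remainder acquires a factor $2$. So $1/(2\sqrt t)$ becomes $t^{-1/2}$ in \eqref{eq:amgm} and in Lemma \ref{lem:ext}, with the same choice $u_j'=\sqrt tJ_0p_j$. In case (iii), $\frac12\|J_0\|$ becomes $\|J_0\|$.

Second, \eqref{eq:wick} becomes $\E G_lHG_l^T=m^{-1}(\operatorname{Tr}H)I$ and $\E G_lHG_l=H^T/m$. This gives the same map $\eta_0$, with one block per layer.

Third, in Lemma \ref{lem:Lambda}, the coefficients are nonnegative because $D$ enters \eqref{eq:sys} only through $(\phi')^2$, and $\beta(0)>0$ because $\phi''\not\equiv0$.

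No other step uses the size of the blocks or the complex structure. The last assertion follows from $F_l(0,x)=\Sigma_l(0)=\Theta_l$.
\end{proof}

\end{document}
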